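# The Roughness Spectrum Is a Modulus of Smoothness at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Kratsios (2026) showed that randomly sampled finite differences, aggregated over dyadic radii, give an equivalent Besov quasi-norm on the torus. Their proof passes from annuli to balls through a Hardy-type inequality and then quotes the ball-means characterization of Besov spaces. We give a short, self-contained proof that uses neither step and covers the same parameter range. Integrating a classical binomial identity against the overlap of $m+1$ translates of the step density shows that each sampled amplitude is comparable to the modulus of smoothness at its own scale. For the Besov quasi-norm defined by differences, the theorem then holds term by term. We also treat the Littlewood–Paley quasi-norm directly, so no equivalence between definitions is assumed. The overlap argument further shows that the best upper constant for the difference quasi-norm has order $d^{s/2}$ in the dimension $d$.

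## 1 Introduction

Besov norms describe smoothness through the largest finite difference at each scale (DeVore and Lorentz, 1993) or through the size of each dyadic frequency band (Triebel, 1983). A measurement on a trained model can only sample differences. Theorem 1 of Kim and Kratsios (2026) shows that sampling suffices at the population level: their roughness spectrum, built from random steps in one annulus per scale, recovers the Besov quasi-norm up to constants.

Their proof, however, is indirect. An annulus contains no short steps, so they fill each ball with all the finer annuli. This couples the scales, and a discrete Hardy-type inequality, checked in three ranges of $q$, is needed to separate them again. The link from ball means to the Besov space is then quoted from Triebel (1983, §2.5.12).

The finer annuli turn out to be unnecessary. A difference with a short step $h$ is controlled by the differences with steps $v,\ v+h,\ v+h/2,\dots,v+h/m$, for any $v$. When $v$ is a random probe, these $m+1$ steps have almost the same law. A single integral therefore bounds every short step by the mean over one annulus.

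This note makes three contributions.

1. We compare each amplitude with the modulus of smoothness at the same scale, which proves the theorem for the difference quasi-norm (Sec. 3, Apps. B.1 and B.2).
2. We prove the theorem directly from the Littlewood–Paley definition, by applying a classical Fourier division to the probe law itself (App. B.3).
3. We determine how the constants for the difference quasi-norm depend on the dimension (Sec. 3, App. B.4).

The first two arguments are independent, and a reader needs only the one for their preferred definition. Appendix A credits the earlier ideas that they use.

## 2 Roughness Spectra and Besov Quasi-Norms

Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, and write $\|\cdot\|_p$ for the norm of $L^p(\mathbb T^d)$. For $h\in\mathbb R^d$ and an integer $m\ge1$, put
$$
T_hg=g(\cdot+h),\qquad \Delta_h=T_h-I,\qquad \Delta_h^m=\sum_{a=0}^m(-1)^{m-a}\binom ma T_{ah}.
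$$
The following definition and assumption restate the setting of Kim and Kratsios.

**Definition 1 (Roughness spectrum).** Let $r_j=r_02^{-j}$ and $h_j=r_j\xi u$, where $u$ is a random unit vector and $\xi$ is a random radius factor. For a base point $z$ with law $\mu$, the amplitudes and their aggregate are
$$
A_j(g)=\big(\mathbb E\,|\Delta^m_{h_j}g(z)|^p\big)^{1/p},\qquad R(g)=\big\|\big(r_j^{-s}A_j(g)\big)_{j\ge0}\big\|_{\ell^q}.
$$

**Assumption 1 (Sampling regularity).**

- (A1) The law $\mu$ has a density $\rho$ on $\mathbb T^d$ with $0<c_\mu\le\rho\le C_\mu<\infty$.
- (A2) The variables $z,u,\xi$ are independent, $u$ is uniform on $S^{d-1}$, and $\xi$ is log-uniform on $[2^{-1/2},2^{1/2}]$.
- (A3) $1\le p<\infty$, $0<q\le\infty$, $0<s<m$, and $0<r_0\le1/(4m)$.

**The difference quasi-norm.** With the modulus of smoothness $\omega(t)=\sup_{|h|\le t}\|\Delta_h^mg\|_p$, the first standard Besov quasi-norm is
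$$
\|g\|_{\mathrm{diff}}=\|g\|_p+\big\|\big(2^{js}\omega(2^{-j})\big)_{j\ge0}\big\|_{\ell^q}. \tag{1}
$$

**The Littlewood–Paley quasi-norm.** For a function $\phi$ on $\mathbb R^d$, let $\phi(tD)$ multiply the Fourier coefficient at $n\in\mathbb Z^d$ by $\phi(tn)$. In each dimension, fix a smooth $\psi$ with $\psi(\zeta)=1$ for $|\zeta|\le1$ and $\psi(\zeta)=0$ for $|\zeta|\ge2$. Put $\varphi(\zeta)=\psi(\zeta)-\psi(2\zeta)$, $P_0=\psi(D)$, and $P_k=\varphi(2^{-k}D)$ for $k\ge1$. The second standard Besov quasi-norm (Schmeisser and Triebel, 1987, Ch. 3) is
$$
\|g\|_{\mathrm{LP}}=\big\|\big(2^{ks}\|P_kg\|_p\big)_{k\ge0}\big\|_{\ell^q}. \tag{2}
$$

**Theorem 1 (Ambient equivalence; Kim and Kratsios, 2026).** *Let Assumption 1 hold, and let $\|\cdot\|_{B^s_{p,q}}$ be either Eq. 1 or Eq. 2. There are constants $0<c\le C<\infty$, determined by $(d,m,s,p,q,c_\mu,C_\mu,r_0)$, such that every $g\in L^p(\mathbb T^d)$ satisfies*
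$$
c\,\big(\|g\|_p+R(g)\big)\le\|g\|_{B^s_{p,q}}\le C\,\big(\|g\|_p+R(g)\big), \tag{3}
$$
*with the value $+\infty$ allowed.*

## 3 Single-Scale Comparison

The next lemma carries the proof for the difference quasi-norm. It uses nothing about the random step except that the step has a density.

**Lemma 1 (Overlap bound).** *Let $V$ be a random vector in $\mathbb R^d$ with density $f$. Choose $\delta>0$ so that*
$$
\|f(\cdot+y)-f\|_{L^1(\mathbb R^d)}\le\frac1{2m}\qquad\text{whenever }|y|\le\delta. \tag{4}
$$
*Then, for $1\le p<\infty$, $g\in L^p(\mathbb T^d)$, and $r>0$,*
$$
\omega(\delta r)\le4(2m)^m\,\mathbb E\|\Delta^m_{rV}g\|_p .
$$

Such a $\delta$ always exists, because translation is continuous in $L^1$. The proof is in App. B.1. Taking $V=\xi u$ gives
$$
A_j(g)\asymp\omega(2^{-j})\qquad\text{for every }j\ge0, \tag{5}
$$
with constants independent of $j$ and $g$ (App. B.2). The sequences that define $R(g)$ and $\|g\|_{\mathrm{diff}}$ are thus comparable term by term, whatever the values of $s$ and $q$.

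**Dependence on the dimension.** The dimension enters Lemma 1 only through $\delta$. For the canonical probes one may take $\delta=1/(10m\sqrt d)$. This leads to the following refinement, which is not needed for Theorem 1.

**Proposition 1 (Sharp dimension dependence).** *Fix all parameters in Assumption 1 except $d$, and use the difference quasi-norm in Eq. 3. Then $c$ can be chosen independently of $d$, and the smallest admissible $C$ lies between two positive constant multiples of $d^{s/2}$.*

## 4 Discussion and Conclusion

For the difference quasi-norm, the shortest earlier route that we can assemble keeps the annulus-to-ball reduction of Kim and Kratsios and replaces their final citation with the averaged-modulus lemma (DeVore and Lorentz, 1993, Ch. 6, §5; Kolomoitsev and Tikhonov, 2019, Property 6). That lemma is proved by integrating a binomial identity over a ball and rescaling. Our whole proof is one integration of the same identity against a different weight, followed by the same rescaling. It drops the radial computation, both comparisons between annuli and balls, the dyadic covering, and the Hardy-type inequality. It also yields Eq. 5, which a comparison of aggregates does not give, and it avoids the factors exponential in $d$ that arise in the volume comparisons.

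For the Littlewood–Paley quasi-norm, the annulus-to-ball reduction disappears as well. One division by a positive symbol bounds $\|P_jg\|_p$ by a multiple of $A_j(g)$, and the converse is the usual Bernstein estimate with one geometric sum. Neither argument quotes a result about Besov spaces.

## AI use statement

This note, including its proofs, was written by an AI system.

## A Extended related work

**Averaged moduli of smoothness.** The identity in Eq. 8 and the dilation bound in Eq. 6 are classical. They underlie the equivalence between the modulus and its average over an interval (DeVore and Lorentz, 1993, pp. 184–185). Ditzian and Prymak (2014, Theorem 8.1) give this argument for semigroups, and Kolomoitsev and Tikhonov (2019) give it for balls in $\mathbb R^d$. These are the closest antecedents of Lemma 1. They average over a full range of steps down to zero, which the probe law avoids. Brasseur (2018, Theorem 2.3 and Example 2.10) allows general radial densities, including a log-uniform annulus, and characterizes $B^s_{p,\infty}(\mathbb R^d)$ after taking a supremum over scales.

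**Overlapping translates.** That nearby translates of a set must overlap is the idea behind the theorem of Steinhaus (1920) and its use for functional equations by Kemperman (1957). The pointwise minimum of densities is familiar from maximal couplings. Our addition is to use this minimum as the weight in Eq. 8. We know of no earlier statement of Lemma 1 for arbitrary densities, or of Proposition 1.

**Fourier division.** Comparing two convolution operators by dividing their symbols is a standard Tauberian method (Shapiro, 1968). Dai et al. (2015, Eq. 2.16) divide a Littlewood–Paley cutoff by the positive symbol of an even-order central difference averaged over a ball. The first half of App. B.3 adapts their step to the probe law, with an extra factor $\Delta^m_{-h}$ that makes the symbol positive for every $m$. The second half is the textbook argument (compare Bergh and Löfström, 1976, §6.2), written out for completeness.

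## B Proofs

Constants implied by $\lesssim$ and $\asymp$ depend only on the parameters listed in Theorem 1. Translations are commuting isometries of $L^p$, and $h\mapsto T_hg$ is continuous in $L^p$. We use two immediate bounds.

For an integer $k\ge1$, the factorization $\Delta_{kv}=(I+T_v+\dots+T_{(k-1)v})\Delta_v$ gives
$$
\|\Delta^m_{kv}g\|_p\le k^m\|\Delta^m_vg\|_p,\qquad\text{hence}\qquad\omega(\lambda t)\le\lceil\lambda\rceil^m\omega(t)\quad(\lambda>0). \tag{6}
$$
By (A1) and Fubini's theorem, $A_j(g)^p$ lies between $c_\mu$ and $C_\mu$ times $\mathbb E\|\Delta^m_{h_j}g\|_p^p$. Jensen's inequality and $|h_j|\le\sqrt2\,r_j\le2^{-j}$ then give
$$
c_\mu^{1/p}\,\mathbb E\|\Delta^m_{h_j}g\|_p\le A_j(g)\le C_\mu^{1/p}\,\omega(2^{-j}). \tag{7}
$$

### B.1 Lemma 1 on the overlap bound

For all $h,v\in\mathbb R^d$,
$$
\sum_{k=0}^m(-1)^k\binom mk\Delta^m_{h+kv}=\sum_{a=0}^m(-1)^a\binom ma T_{ah}\Delta^m_{av}, \tag{8}
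$$
since both sides expand to $\sum_{k,a}(-1)^{m+k+a}\binom mk\binom ma T_{ah+akv}$. The term $k=0$ on the left is $\Delta_h^m$, and the term $a=0$ on the right vanishes. Put $F(y)=\|\Delta^m_{ry}g\|_p$. Applying Eq. 8 with steps $rh$ and $rv$, and then Eq. 6, we obtain
$$
F(h)\le\sum_{k=1}^m\binom mk\big[F(kv)+F(h+kv)\big]\le m^m\sum_{k=1}^m\binom mk\big[F(v)+F(v+h/k)\big]. \tag{9}
$$

Fix $|h|\le\delta$ and define the overlap
$$
w(v)=\min\{f(v),\,f(v+h),\,f(v+h/2),\dots,f(v+h/m)\}.
$$
Since $w\ge f-\sum_{k=1}^m|f(\cdot+h/k)-f|$, Eq. 4 gives $\int w\ge\frac12$. For $y=0$ and for each $y=h/k$,
$$
\int F(v+y)\,w(v)\,dv\le\int F(v+y)\,f(v+y)\,dv=\mathbb EF(V).
$$
Integrating Eq. 9 against $w(v)\,dv$ therefore yields $\frac12F(h)\le2(2m)^m\,\mathbb EF(V)$. Take the supremum over $|h|\le\delta$. $\square$

### B.2 Theorem 1 on ambient equivalence: the difference quasi-norm

The vector $V=\xi u$ has a density, because its length has a density and its direction is independent and uniform. Lemma 1 thus applies with some $\delta=\delta(d,m)$. By Eq. 6, Lemma 1, and the two halves of Eq. 7, in that order,
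$$
\omega(2^{-j})\lesssim\omega(\delta r_j)\lesssim\mathbb E\|\Delta^m_{h_j}g\|_p\lesssim A_j(g)\lesssim\omega(2^{-j}).
$$
This is Eq. 5. Multiply by $r_j^{-s}=r_0^{-s}2^{js}$, take $\ell^q$ quasi-norms, and add $\|g\|_p$. $\square$

The integral form of Eq. 1, with the $L^q((0,1),dt/t)$ quasi-norm of $t^{-s}\omega(t)$, is covered too. By Eq. 6, this function varies by a bounded factor on each dyadic interval.

### B.3 Theorem 1 on ambient equivalence: the Littlewood–Paley quasi-norm

For $\phi\in C_c^\infty(\mathbb R^d)$, Fourier inversion gives $\phi(\zeta)=\int\hat\phi(y)e^{2\pi iy\cdot\zeta}\,dy$, where $\hat\phi$ is a Schwartz function. Since $T_y$ multiplies the $n$-th Fourier coefficient by $e^{2\pi iy\cdot n}$,
$$
\phi(tD)g=\int_{\mathbb R^d}\hat\phi(y)\,T_{ty}g\,dy,\qquad\|\phi(tD)g\|_p\le\|\hat\phi\|_{L^1}\|g\|_p\quad(t>0). \tag{10}
$$

**The spectrum controls the blocks.** Put $\sigma(\zeta)=\mathbb E|e^{2\pi ih_0\cdot\zeta}-1|^{2m}$. This function is smooth because $h_0$ is bounded. It is positive for $\zeta\ne0$ because $h_0\cdot\zeta$ is almost surely not an integer. As $\varphi$ vanishes near the origin, $\varphi/\sigma\in C_c^\infty$. Comparing Fourier coefficients shows that
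$$
P_jg=(\varphi/\sigma)(2^{-j}D)\;\mathbb E\big[\Delta^m_{-h_j}\Delta^m_{h_j}g\big]\qquad(j\ge1).
$$
Eqs. 10 and 7 give $\|P_jg\|_p\lesssim2^m\,\mathbb E\|\Delta^m_{h_j}g\|_p\lesssim A_j(g)$. Also $\|P_0g\|_p\lesssim\|g\|_p$. Hence $\|g\|_{\mathrm{LP}}\lesssim\|g\|_p+R(g)$.

**The blocks control the spectrum.** Let $S=\psi(tD)$ with $t=2^{-k-1}$, so that $SP_k=P_k$. By Eq. 10,
$$
\Delta_hS=\int\big[\hat\psi(y-h/t)-\hat\psi(y)\big]T_{ty}\,dy
$$
has operator norm at most $(|h|/t)\|\nabla\hat\psi\|_{L^1}$. Since $\Delta_h^mP_k=(\Delta_hS)^mP_k$ and $\Delta_h$ has norm at most $2$,
$$
\|\Delta_h^mP_kg\|_p\lesssim\min\{1,2^k|h|\}^m\,\|P_kg\|_p. \tag{11}
$$
The partial sums of $\sum_kP_kg$ are $\psi(2^{-k}D)g$. They tend to $g$ in $L^p$, by Eq. 10, dominated convergence, and $\int\hat\psi=1$.

Put $b_k=2^{ks}\|P_kg\|_p$ for $k\ge0$ and $b_k=0$ for $k<0$. Summing Eq. 11 over $k=j+i$ and using Eq. 7 gives
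$$
r_j^{-s}A_j(g)\lesssim\sum_{i\in\mathbb Z}\kappa_i\,b_{j+i},\qquad\kappa_i=2^{-is}\min\{1,2^{im}\}.
$$
The weights $\kappa_i$ decay geometrically in both directions because $0<s<m$. With $\tau=\min\{1,q\}$, the functional $\|\cdot\|_{\ell^q}^\tau$ is countably subadditive, so
$$
R(g)\lesssim\Big(\sum_i\kappa_i^\tau\Big)^{1/\tau}\|b\|_{\ell^q}\lesssim\|g\|_{\mathrm{LP}}.
$$
Finally, $\|g\|_p\le\sum_k2^{-ks}b_k\lesssim\sup_kb_k\le\|g\|_{\mathrm{LP}}$. $\square$

### B.4 Proposition 1 on the dimension dependence

In this subsection, implied constants do not depend on $d$. The claim about $c$ follows from the upper bound in Eq. 7.

**The overlap radius.** The density of $\xi u$ is $f(v)=|v|^{-d}/(|S^{d-1}|\ln2)$ on $2^{-1/2}\le|v|\le2^{1/2}$, and zero elsewhere. For a unit vector $e$, the distributional derivative $\partial_ef$ consists of an interior part and the jumps on the two boundary spheres. In polar coordinates, its total variation is
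$$
\frac{\mathbb E|u\cdot e|}{\ln2}\left(d\int_{2^{-1/2}}^{2^{1/2}}\frac{dt}{t^2}+2^{1/2}+2^{-1/2}\right)=\frac{(d+3)\,\mathbb E|u\cdot e|}{\sqrt2\,\ln2}\le5\sqrt d,
$$
since $\mathbb E|u\cdot e|\le d^{-1/2}$. Thus $\|f(\cdot+y)-f\|_{L^1}\le5\sqrt d\,|y|$, and Eq. 4 holds with $\delta=1/(10m\sqrt d)$.

**Upper bound for $C$.** Let $n$ be the least integer with $2^{-n}\le\delta r_0$, so that $2^n\lesssim\sqrt d$. Lemma 1 and Eq. 7 give
$$
2^{(j+n)s}\omega(2^{-j-n})\lesssim2^{ns}\,r_j^{-s}A_j(g)\qquad(j\ge0).
$$
Because $\omega\le2^m\|g\|_p$, the first $n$ terms of the sequence in Eq. 1 have $\ell^q$ quasi-norm $\lesssim2^{ns}\|g\|_p$. Hence $\|g\|_{\mathrm{diff}}\lesssim d^{s/2}(\|g\|_p+R(g))$.

**Lower bound for $C$.** Choose the integer $l\ge0$ with $2^l\le\sqrt d<2^{l+1}$. Let $e$ be the first coordinate vector and $g(z)=\cos(2\pi2^lz\cdot e)$. Then
$$
\|\Delta_h^mg\|_p=|2\sin(\pi2^lh\cdot e)|^m\,\|g\|_p.
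$$
The step $h=2^{-l-1}e$ gives $\|g\|_{\mathrm{diff}}\ge2^{(l+1)s}\|g\|_p\ge d^{s/2}\|g\|_p$. On the other hand, the spherical moments satisfy
$$
\mathbb E(u\cdot e)^{2k}=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le(2k-1)!!\,d^{-k}.
$$
Using $|\sin x|\le|x|$ and any fixed $k\ge mp/2$, we obtain
$$
A_j(g)\lesssim r_j^m\big(\mathbb E|\sqrt d\,u\cdot e|^{mp}\big)^{1/p}\|g\|_p\lesssim r_j^m\|g\|_p.
$$
Since $s<m$, it follows that $R(g)\lesssim\|g\|_p$. Eq. 3 therefore forces $C\gtrsim d^{s/2}$. $\square$
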